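# The shortest forgetting window against non-stationary opponents

Claude

*Autonomous unpublished manuscript*

**Abstract** An agent can stay adaptive against a switching opponent by discarding old experience. R-MAX# does so with a reset window that its analysis makes polynomial in the size of the problem. We ask how short the window can be for any learner that acts only on the last $\tau$ rounds, its own actions included. Suppose each opponent strategy induces a Markov decision process with $S\ge4$ states, $A\ge2$ actions and bias span at most $H\ge 1$, and let $\epsilon\le10^{-3}$. We show that the shortest window allowing long-run average reward within $\epsilon$ of the optimum is, up to absolute constants,
$$\Psi=\frac H\epsilon\left(1+\frac{S}{H+\log_A(1/\epsilon)}\right).$$
The lower bound holds for randomized learners with a clock, even if the opponent never switches. The matching learner is deterministic, has no clock and recovers from every switch. It works by periodically rewriting what it knows into its own actions. Its recovery time is exponential in $S$, but a window longer by a logarithmic factor gives polynomial recovery. If the diameter is at most $H$ and $\epsilon\le1/\log_2^2(SH)$, window $O(\Psi)$ already gives polynomial recovery.

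**Keywords** Learning · Bounded recall · Non-stationary environments · Lower bounds · Repeated games

## 1 Introduction

When an opponent changes strategy, part of what an agent has learned becomes false. A seller may lower a reservation price, or a player who always defected may start to reciprocate. Neither change need be visible to an agent that keeps to its old best response. The simplest protection is to forget.

Hernandez-Leal et al. [9] built R-MAX# on this principle. The algorithm resets a state-action pair $\tau$ rounds after learning it, which forces new exploration. Their guarantee takes $\tau=\tilde O(S^2AT^3/\epsilon^3)$, where $T$ is the planning horizon. They advise choosing $\tau$ long enough to learn a model and short enough to notice switches. This leaves open how much of the past an agent really needs.

We answer the question for *learners with window* $\tau$, whose action depends on the past only through the last $\tau$ rounds. R-MAX# itself is not exactly such a learner, because its timers and unfinished counts can depend on older rounds. However, the analysis in [9] treats it as R-MAX [5] run in periods, and any algorithm restarted every $\tau$ rounds is a learner with window $\tau$. We measure performance by average reward. The parameter $H$ then takes the place of the planning horizon, with $T$ of order $H/\epsilon$.

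We make two contributions. The first is a lower bound of $\Omega(\Psi)$ on the window, proved in a repeated game that is known to the learner. The second is a scheme called *rehearsal*, which attains window $O(\Psi)$.

For $\epsilon\ge A^{-H}$ the optimal window is $\Theta((S+H)/\epsilon)$, that is, $\Theta(T+S/\epsilon)$. For $\epsilon\le A^{-S}$ it is $\Theta(H/\epsilon)$. It is never more than $O((S+H)/\epsilon)$, so it can be too short even to try every action once. Thus the window need not hold the data needed to learn a model. What limits it is the cost of keeping one policy alive.

Section 2 reviews related work and Sect. 3 defines the setting. Section 4 describes rehearsal. Sections 5 and 6 prove the lower and upper bounds, and Sect. 7 discusses limitations and open questions.

## 2 Related work

### 2.1 Bandits and online learning

Robbins [15] introduced the two-armed bandit in which only the last few plays are remembered. Smith and Pyke [17] improved his rules by using past choices as a code. Cover [6] showed that, with a clock, remembering two plays suffices for optimal long-run reward. The idea of storing information in one's own actions comes from this line of work. Our lower bound shows that Cover's result fails once there are states, since the window must then grow like $H/\epsilon$.

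Schneider and Vodrahalli [16] study full-information learners that see only the last $\tau$ reward vectors. They prove that the optimal per-round regret is $\Theta(\sqrt{\log A/\tau})$, and that stationary learners must use the order of those rewards. Their model has no states, and their learners do not see their own past actions.

### 2.2 Forgetting in reinforcement learning

Periodic restarts [10] and sliding windows [7] are the usual ways of forgetting in a Markov decision process (MDP). The shortest window we know of in the literature comes from restarting an algorithm with minimax regret. The regret bound of Boone and Zhang [4] gives window $\tilde O(HSA/\epsilon^2)$ for small $\epsilon$. By the regret lower bound of [10], restarts cannot do better in the parameter range of that bound. Peshkin et al. [14] let an agent write to an external memory through extra actions. Our learner has no such device, and every symbol it writes is a real move with unknown consequences.

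### 2.3 Bounded recall in repeated games

Bounded recall is a classical restriction on strategies [11]. Barlo et al. [2] use signalling sequences so that players with bounded recall can recognize the current phase of play, and our marks serve the same purpose. Levínský et al. [12] ask how much recall is needed to best respond to a *given* strategy. In our setting a known opponent requires only the current state, so the entire window is a cost of not knowing the opponent.

We borrow several other tools. The lower bound uses the entropy argument for random access codes [1], and one of our two codes is pulse-position modulation. The routine in Sect. 6.2 combines the decreasing optimistic values of delayed Q-learning [18] with the current-arc pointer of push-relabel algorithms [8]. It examines one action at a time, as constant-space bandit algorithms do [13]. That routine is only a tool here, and our claims concern the window.

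## 3 Background

In round $t$ both players see a state $s_t$ from a set of $S$ states. The learner chooses $a_t\in\{0,\dots,A-1\}$ while the opponent chooses $b_t$. The learner receives $r_t\in[0,1]$, and the next state is a function of $(s_t,a_t,b_t)$. The *record* of the round is $(s_t,a_t,b_t,r_t)$. A stationary opponent draws $b_t$ from a distribution that depends only on $s_t$, and so induces an MDP.

Let $\mathcal M(S,A,H)$ be the class of MDPs for which there are a number $g$ and a function $h$ with values in $[0,H]$ such that
$$g+h(s)=\max_a\mathbb E[r+h(s')\mid s,a]\qquad\text{for all }s.\tag{1}$$
Then $g\in[0,1]$ is the optimal long-run average reward, and the best $T$-step average is within $H/T$ of $g$. The class contains every weakly communicating MDP whose optimal bias has span at most $H$.

Let $\mathcal D(S,A,H)$ be the class of MDPs with diameter at most $H$. This means that any state can be reached from any other in expected time at most $H$. It is known that $\mathcal D(S,A,H)\subseteq\mathcal M(S,A,H)$ [3].

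**Definition 1** A learner has *window* $\tau\ge1$ if $a_t$ is a function of $t$, $s_t$, the records of rounds $t-\tau,\dots,t-1$, and a random seed $\xi$ independent of the opponent. It is *clock-free* if the function does not depend on $t$. Records before the first round are fixed dummies. The learner may depend on $S$, $A$, $H$ and $\epsilon$.

**Definition 2** A learner is *$\epsilon$-optimal* for a class if $\liminf_n\frac1n\mathbb E\sum_{t\le n}r_t\ge g-\epsilon$ for every MDP in the class and every initial state. It *recovers in $N$ rounds* if, after an arbitrary history and for every MDP in the class used from then on, its expected reward over the next $N$ rounds is at least $N(g-\epsilon)$.

Recovery implies $\epsilon$-optimality, and it also covers switching opponents. Suppose the opponent switches at $k$ fixed times during $n$ rounds. Cutting each stationary stretch into pieces of length $N$ shows that the expected loss, relative to the sum of the current optimal values $g$, is at most $\epsilon n+(k+1)N$.

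## 4 Rehearsal

Rehearsal runs an agent with internal memory on a learner that has none. The agent has a finite set $\mathcal N$ of memory states, called *notes*, including a default note $m_0$. Each note $m$ determines a deterministic stationary policy $\pi_m$. Time is divided into blocks, and after each block the agent replaces $m$ by $\mathrm{Update}(m,\text{records of the block})$.

The learner must write the note in its actions without controlling the states it visits. It must later read the note without knowing the policy, and it must find the start of a block without a clock.

### 4.1 Marks, reading and writing

Fix an even integer $W\ge2S$ and an injective *code* from $\mathcal N$ to words of length $W/2$ over $\{0,\dots,A-1\}$. Actions are added modulo $A$.

Round $t$ is a *conflict* if $s_t$ occurs in the previous $W$ rounds and the action at its latest occurrence differs from $a_t$. Round $t$ is a *mark* if it is a conflict and none of the previous $3W$ rounds is. Marks are therefore more than $3W$ rounds apart.

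Let $u$ be a mark and consider rounds $u+1,\dots,u+W$. One of these rounds is a *repeat* if its state occurred earlier in this range. Its *symbol* is its action minus the action at the first occurrence of that state in the range. There are at least $W-S\ge W/2$ repeats. We define $\mathrm{note}(u)$ as the note whose codeword is formed by the first $W/2$ symbols, or as $m_0$ if they form no codeword.

To *write* $m$ after $u$, the learner plays $\pi_m(s_t)+z_j$ at the $j$th repeat for $j\le W/2$, where $z$ is the codeword of $m$. It plays $\pi_m(s_t)$ in all other rounds of the range. This makes $\mathrm{note}(u)=m$, whichever states occur.

**Algorithm 1: Rehearsal (action in round t)**
```
1  if some round u in [t-W, t-1] is a mark then
2      if [u-6W, u-1] contains a mark, with v the latest one, then
           m = Update(note(v), records of rounds v+1, ..., u)
3      else m = m0
4      play the action that writes m after u
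5  else if no round in [t-3W, t-1] is a conflict
           and s_t occurs in [t-W, t-1] then
6      play 1 + (the action last used in s_t)     // makes t a mark
7  else
8      m = note of the latest mark in [t-6W, t-1], or m0 if none
9      play pi_m(s_t)
```

### 4.2 Running example

Take the iterated prisoner's dilemma against Bully, who always defects. The state is the last joint action, with the learner's action first. Suppose that $\pi_m$ always defects, that the codeword begins with $101$, and that the state after the mark is CD.

The learner plays D, D, C, D, C in the states CD, DD, DD, CD, DD. The last three rounds are repeats. Comparing each with the first action used in the same state returns $1,0,1$, and this requires no knowledge of the policy or the opponent.

## 5 A lower bound on the window

**Theorem 1** *Let $S\ge4$, $A\ge2$, $H\ge1$ and $0<\epsilon\le10^{-3}$. Every learner that is $\epsilon$-optimal for $\mathcal M(S,A,H)$ has window $\tau\ge c\Psi$, where $c>0$ is an absolute constant. The same holds for $\mathcal D(S,A,H)$ if $H\ge4\log_AS+8$.*

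The opponent in the proof occasionally asks for one entry of a secret. To answer, the learner must keep most of the secret in its window at most times. However, a nearly optimal learner spends almost all rounds playing one action in one state, so its window carries little information. Logarithms without a base are binary, $\mathbb H$ denotes entropy, and $\phi$ is the binary entropy function.

### 5.1 The opponents

There are a home state $o$, a penalty state $p$ and quiz states $q_1,\dots,q_d$. The opponent holds a secret $x\in\{0,\dots,A-1\}^d$. Given $K\ge1$, put $\rho=32\epsilon/K$.

- In $o$ the reward is 1. The opponent plays *stay* with probability $1-\rho$, and otherwise *ask $i$* with $i$ uniform. If the learner plays 0, the next state is $o$ or $q_i$ accordingly. Any other action leads to $p$.
- In $q_i$ the reward is 1 and the opponent plays $x_i$. If the learner also plays $x_i$, the next state is $o$. Otherwise it is $p$.
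- In $p$ the reward is 0. The opponent plays *release* with probability $1/K$. Otherwise it plays *hold*, and the state stays $p$.

For the class $\mathcal M$, take $d=S-2$ and $K=H$, and let a release lead to $o$. Equation (1) holds with $g=1$, $h(p)=0$ and $h=H$ elsewhere.

For the class $\mathcal D$, take $K=H/2$. Arrange the $S-2$ states other than $o$ and $p$ in an $A$-ary tree filled level by level. Its leaves are the quiz states, so $d\ge(S-2)/2$, and its depth is at most $\log_AS+1$. A release leads to the root. At an internal node the opponent plays *hold*, the reward is 0, and the learner's action selects a child. Every state can be reached by going to $p$, waiting for release and descending, with one more step to reach $o$. The diameter is thus at most $K+2\log_AS+4\le H$, and again $g=1$.

In both versions $d\ge S/4$. The payoff depends only on the opponent's action, and the state update does not involve $x$. So only the opponent's strategy is unknown.

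Fix an $\epsilon$-optimal learner, start in $o$, and draw $x$ uniformly. Generate the opponent's random choices in advance as an i.i.d. sequence $\omega$, independent of $(x,\xi)$. The entry $\omega_u$ says what the opponent would play in $o$ and in $p$ in round $u$. An *error* is a move from $o$ or from a quiz state to $p$.

Let $t$ be uniform on $\{\tau+3,\dots,t_{\max}\}$ and independent of everything else. Let $Y$ be the list of records of the $\tau$ rounds $t-\tau-1,\dots,t-2$.

### 5.2 Proof of the bound

**Lemma 1** *If $t_{\max}$ is large enough, then for each $0\le j\le\tau+1$ and $u=t-j$,*
$$\Pr(\text{error in round }u)\le2\epsilon/K,\qquad\Pr(s_u\ne o)\le36\epsilon .$$

*Proof* Since $g=1$, the expected fraction of rounds with reward 0 is at most $\epsilon+o(1)$ as $t_{\max}\to\infty$. Shifting time by a bounded amount changes such fractions by $o(1)$. For each fixed round $v$,
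$$\Pr(s_{v+1}=p)=\Pr(\text{error in round }v)+(1-1/K)\Pr(s_v=p).$$
Averaging over $v$ shows that errors have frequency at most $\epsilon/K+o(1)$. A quiz state is entered only after an *ask* or after a round with reward 0. Every other state except $o$ has reward 0. Hence $\Pr(s_u\ne o)\le\rho+4\epsilon\le36\epsilon$. □

**Lemma 2** *There are guesses $\hat x_1,\dots,\hat x_d$, determined by $(t,\xi,Y)$, with $\frac1d\sum_i\Pr(\hat x_i\ne x_i)\le\frac18$. Consequently $I(x;Y\mid t,\xi)\ge\frac d4\log A$.*

*Proof* Let $\hat x_i$ be the action the learner would take in round $t$ in state $q_i$ if $Y$ were followed by the record $(o,0,\text{ask }i,1)$. Let $G$ be the event that $s_{t-1}=o$ and $a_{t-1}=0$. Lemma 1 gives $\Pr(G^c)\le38\epsilon\le1/16$. The draw $\omega_{t-1}$ is independent of $(x,t,\xi,Y)$ and of $G$, so
$$\frac{2\epsilon}K\ge\Pr(\text{error in round }t)\ge\frac\rho d\sum_i\Pr(G,\ \hat x_i\ne x_i).$$
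The mean error probability is therefore at most $1/16+1/16$. By Fano's inequality and concavity,
$$\mathbb H(x\mid t,\xi,Y)\le d\left(\phi(1/8)+\tfrac18\log A\right)\le\tfrac34d\log A .\qquad\square$$

**Lemma 3** $I(x;Y\mid t,\xi)\le\log S+\dfrac{80\epsilon\tau}K\left(K\log A+\log\dfrac1\epsilon\right).$

*Proof* Since $x$ is independent of $(t,\xi,\omega)$, the left side is at most $\mathbb H(Y\mid t,\xi,\omega)$. The first state of $Y$ contributes at most $\log S$. The rest of $Y$ is determined by the joint actions, so each round $u$ of $Y$ contributes at most $\mathbb H(a_u,b_u\mid s_u,\omega_u)$.

The indicator of an error at home in round $u$ has entropy at most $\phi(2\epsilon/K)$. If $s_u=o$ and there is no error, then $(a_u,b_u)$ is determined by $\omega_u$. The other cases have probability at most $38\epsilon$, and in each of them $(a_u,b_u)$ has at most $A^2$ possible values given $(s_u,\omega_u)$. So the round contributes at most
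$$\frac{2\epsilon}K\log\frac{eK}{2\epsilon}+76\epsilon\log A\le\frac{2\epsilon}K\log\frac1\epsilon+79\epsilon\log A,$$
where we used $\log(eK/2)\le1.5K$. □

*Proof of Theorem 1* Call $Y$ *blank* if all its records equal $(o,0,\text{stay},1)$. By Lemma 1, $Y$ fails to be blank with probability at most
$$36\epsilon+\tau(\rho+2\epsilon/K)=36\epsilon+34\epsilon\tau/K.$$
The guess that the learner would make from a blank list depends only on $(t,\xi,i)$, so it is wrong with probability at least $1/2$. Lemma 2 then gives $\frac18\ge\frac12-36\epsilon-34\epsilon\tau/K$, and hence
$$\tau\ge\frac K{136\epsilon}.\tag{2}$$
If $S<256$, then $\Psi\le257H/\epsilon$ and (2) suffices. If $S\ge256$, then $\log S\le S/32\le\frac d8\log A$, and Lemmas 2 and 3 give
$$\tau\ge\frac{dK}{640\,\epsilon\,(K+\log_A(1/\epsilon))}.\tag{3}$$
Since $K\ge H/2$ and $d\ge S/4$, averaging (2) and (3) proves the theorem. □

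### 5.3 Learners that use only counts

Model-based algorithms usually keep counts and ignore the order of their observations. For such learners the bound is stronger.

**Proposition 1** *Take the parameters as in Theorem 1. Suppose a learner is $\epsilon$-optimal for $\mathcal M(S,A,H)$ and sees only the multiset of its last $\tau$ records, besides $t$, $s_t$ and $\xi$. Then*
$$\tau\ge\min\left\{\frac{(S-2)H}{768\,\epsilon},\ A^{(S-2)/(24A)}-1\right\}.$$

*Proof* Use the first version of the opponent. Lemma 2 now holds with $Y$ replaced by the multiset $Y'$ of the records of rounds $t-\tau,\dots,t-2$. Given $(t,\omega)$, we describe $Y'$ in two parts.

The first part gives the counts of the $3A$ types of record in which the opponent plays *stay*, *hold* or *release*. The second part concerns the rounds in $[t-\tau-1,t-2]$ for which $\omega$ prescribes an *ask*, whose expected number is $\rho\tau$. For each, it says whether the state was $o$, which action was played there, and what the ensuing quiz record was. This leaves at most $A+A^2\le A^3$ possibilities per round. Therefore
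$$\tfrac d4\log A\le3A\log(\tau+1)+3\rho\tau\log A .$$
One of the two terms on the right is at least $\frac d8\log A$, which gives the claim. □

For fixed $A$ and $S$ large compared with $\log(H/\epsilon)$, count-based learners thus need window $\Omega(SH/\epsilon)$. The next section shows that using the order replaces this product by a sum.

## 6 Guarantees for rehearsal

**Theorem 2** *Let $S\ge1$, $A\ge2$, $H\ge1$, $0<\epsilon\le1/2$ and $\ell=\log_A(SAH/\epsilon)$. There are deterministic clock-free learners with the following guarantees.*

*(a) Window $O(\Psi)$ and recovery in $A^S\,\mathrm{poly}(S,H,1/\epsilon)$ rounds, for $\mathcal M(S,A,H)$.*

*(b) Window $O(\ell\Psi)$ and recovery in $\mathrm{poly}(S,A,H,1/\epsilon)$ rounds, for $\mathcal M(S,A,H)$.*

*(c) Window $O(\Psi+\ell S)$ and recovery in $\mathrm{poly}(S,A,H,1/\epsilon)$ rounds, for $\mathcal D(S,A,H)$. This window is $O(\Psi)$ whenever $\epsilon\log^2(SH)\le1$.*

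We first show that rehearsal simulates any agent and bound the cost of writing a note. We then give three agents with short notes. Each starts afresh periodically, which provides the drift exploration. Its period is much longer than the window.

Round $H$ up to an integer and put $\delta=1/\lceil100/\epsilon\rceil$. The *regret* of a set of rounds is the sum of $g-r_t$ over that set. We will use the inequalities
$$\max\left\{\frac H\epsilon,\ \frac S{\epsilon(1+\log(1/\epsilon))}\right\}\le\Psi\le\frac{S+H}\epsilon,\tag{4}$$
which imply $\Psi\ge S$.

### 6.1 Correctness and cost of rehearsal

**Lemma 4** *Algorithm 1 has window $11W$. After any history, and whatever the opponent does, it produces a mark within $11W$ rounds. From that mark on, consecutive marks $u<u'$ satisfy $3W<u'-u\le6W$. In the* block *$u+1,\dots,u'$ the learner writes a note $m$ and then follows $\pi_m$ until round $u'-1$. The note of the next block is $\mathrm{Update}(m,\text{records of the block})$.*

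*Proof* The algorithm inspects marks up to $7W$ rounds back, and recognizing a mark takes $4W$ earlier records. This gives the window.

Suppose rounds $1,\dots,11W$ contain no mark. From round $6W+1$ the learner follows $\pi_{m_0}$, so there is no conflict from round $7W+1$ on. Some state occurs twice in rounds $10W+1,\dots,10W+S+1$. Line 6 then makes a mark, which is a contradiction.

Now let $u$ be a mark. Throughout rounds $u+1,\dots,u+W$, lines 2–3 compute the same note $m$, because they use only rounds up to $u$. Hence $\mathrm{note}(u)=m$, and line 9 follows $\pi_m$ afterwards. There is then no conflict from round $u+2W+1$ until the next mark. By the same pigeonhole argument, that mark comes by round $u+5W+S+1\le u+6W$. Line 2 then applies Update to $m$ and this block. □

We next designate a set $\mathcal N_0\subseteq\mathcal N$ of *light* notes, which must be cheap to write. The other notes are *heavy*. Each round of a block will be classed as *free* or *busy*, and a *run* is a maximal interval of free rounds.

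**Lemma 5** *There is an absolute constant $C_0$ such that the following holds. Let $\kappa\ge1$, and suppose*
$$W\ge C_0\kappa\Psi,\qquad\log_A|\mathcal N_0|\le\kappa\,(S+\log_A(H/\epsilon)),\qquad\log_A|\mathcal N|\le W/2 .$$
*Then there are a code and a classification of rounds with these properties. The class of a round is determined before its outcome. The learner follows $\pi_m$ in free rounds. In a block with a light note,*
$$\#\{\text{busy rounds}\}+H\cdot\#\{\text{runs}\}\le\delta W.\tag{5}$$
*In a block with a heavy note, the free rounds form one run of length at least $2W$.*

*Proof* The mark that ends a block is always busy. Put $\lambda=\log_A|\mathcal N_0|$.

Suppose first that $H\ge\log_A(1/\epsilon)$. Then $\lambda\le2\kappa(S+H)$ and $\Psi\ge(H+S/2)/\epsilon$. Give the light notes codewords that vanish outside the first $k=\lceil\lambda\rceil$ positions. Declare the rounds up to the $k$th repeat busy. The left side of (5) is at most $k+S+1+H$, which is at most $\delta W$ for large $C_0$.

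Suppose now that $H<\log_A(1/\epsilon)$. Let $k=1+\lfloor2\lambda/\log_A(AH/\delta)\rfloor$. Take $k$ disjoint groups of $H/\delta$ positions. Use the words that have exactly one nonzero symbol in each group and vanish elsewhere. Their number is
$$((A-1)H/\delta)^k\ge(AH/\delta)^{k/2}\ge|\mathcal N_0|.$$
Declare busy the rounds that write a nonzero symbol. The left side of (5) is at most $(k+1)(H+1)\le4kH$. So (5) holds, and the groups fit into the word, as soon as $W\ge4kH/\delta$. In this case $k=O(\kappa(1+S/\log_A(1/\epsilon)))$, so $4kH/\delta=O(\kappa\Psi)$.

Finally, give the heavy notes any unused words, and declare the first $W$ rounds of their blocks busy. □

By (4), the condition on $|\mathcal N|$ is automatic when all notes are light, and $W\ge2\max\{S,H\}$. We take $C_0\ge4$ to ensure both.

**Lemma 6** *Suppose $V$ takes values in $[0,H]$, $g'\le1$, and $\mathbb E[r+V(s')\mid s,\pi(s)]\ge V(s)+g'$ for all $s$. In a block with a light note whose policy is $\pi$, the conditional expectation of $\sum(g'-r_t)$ given the past is at most $\delta W$.*

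*Proof* In a free round, $g'-r_t$ is at most $V(s_{t+1})-V(s_t)$ in conditional expectation. These differences telescope to at most $H$ on each run, and a busy round contributes at most 1. Blocks have bounded length, so optional stopping and (5) give the result. □

Each of our agents counts blocks modulo some $n$ and reinitializes its note when the counter wraps. The $n$ blocks that follow form an *epoch*. All registers are clipped to the ranges they can reach within an epoch, so Update is defined on every note.

**Lemma 7** *If every epoch has expected regret at most $\epsilon nW$ given the past, then the learner recovers in $N=\lceil36nW/\epsilon\rceil$ rounds.*

*Proof* By Lemma 4, an epoch starts within $11W+6nW\le17nW$ rounds. At most $N/(3nW)+1$ epochs start by round $N$, and whether an epoch does so is known when it starts. The last one extends at most $6nW$ rounds beyond $N$. The regret of a round lies in $[-1,1]$, so the expected regret is at most $24nW+\epsilon N/3\le\epsilon N$. □

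### 6.2 Testing one action at a time

We use the following standard bound. If $|X_i|\le L$ and $\mathbb E[X_i\mid\text{past}]\ge\delta$ for all $i$, then
$$\Pr\Big(\sum_{i\le k}X_i<-B\text{ for some }k\Big)\le e^{-2\delta B/L^2}.\tag{6}$$
Indeed, by Hoeffding's lemma $\exp(-2\delta L^{-2}\sum_{i\le k}X_i)$ is a supermartingale, and the maximal inequality applies.

Let $\pi^*$ attain the maximum in (1). Let $\gamma^*$ be $g$ rounded down to a multiple of $\delta$. Let $V^*(s)$ and $\bar r$ be $h(s)$ and $r$ rounded up to multiples of $\delta$.

The *rotor* keeps an aspiration $\gamma$, initially 1. For each state it keeps a level $V(s)$, an action $\pi(s)$ and an account $Z(s)$, initially $H$, 0 and 0. When fed a sample $(s,\pi(s),r,s')$, it adds
$$X=\bar r+V(s')-V(s)-\gamma+2\delta$$
to $Z(s)$. If $Z(s)$ falls below $-B$, it *rejects* at $s$, as follows.

1. It sets $Z(s)=0$ and advances $\pi(s)$ by one.
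2. If $\pi(s)$ wraps to 0, it lowers $V(s)$ by $\delta$.
3. If $V(s)$ would become negative, it instead lowers $\gamma$ by $\delta$ and reinitializes all levels, actions and accounts.

In each block the learner follows the rotor's policy. The rotor is fed the free rounds up to its first rejection in that block. Given $\beta\in(0,1)$, put
$$L=H+2,\qquad B=\left\lceil\frac{L^2\ln(S/\beta)}{2\delta}\right\rceil,\qquad R=SA\left(\frac H\delta+1\right)\left(\frac1\delta+1\right),$$
and let $\Lambda=R\,(B+L+6W(L+1))$.

**Lemma 8** *Suppose a fresh rotor is fed samples of an MDP in $\mathcal M(S,A,H)$, possibly only until a stopping time. With probability at least $1-\beta$, every initial sequence of blocks completed before that time satisfies*
$$\sum_{\text{free rounds}}(g-r_t)\le4\delta F+HJ+\Lambda,$$
*where $F$ is the number of free rounds and $J$ is the number of runs.*

*Proof* Call a value of $(\gamma,s,V(s),\pi(s))$ a *trial*. Call the trials $(\gamma^*,s,V^*(s),\pi^*(s))$ *critical*. Until a critical trial is rejected we have $\gamma\ge\gamma^*$, and we have $V\ge V^*\ge h$ whenever $\gamma=\gamma^*$. During that time, the increments of a critical trial satisfy $|X|\le L$ and have conditional mean at least
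$$g+h(s)-V^*(s)-\gamma^*+2\delta\ge\delta .$$
Apply (6) to each of the $S$ critical trials, replacing all increments after that time by $\delta$. With probability at least $1-\beta$, no critical trial is ever rejected. Assume this from now on.

There are at most $R$ trials, none recurs, and every account stays at least $-B-L$. So the sum of all increments is always at least $-R(B+L)$.

In a block without a rejection, $V$ and $\gamma$ are constant and $\gamma\ge g-\delta$. Each of its free rounds therefore satisfies
$$g-r_t\le4\delta+V(s_{t+1})-V(s_t)-X_t .$$
The differences of $V$ sum to at most $H$ on each run. At most $R$ blocks contain a rejection. In each of those, the regret of the free rounds is at most $6W\le6W(L+1)-\sum X_t$. Summing over all blocks proves the lemma. □

### 6.3 Proof of Theorem 2

In each part we check the hypotheses of Lemmas 5 and 7.

*Part (a).* List all pairs $(\gamma,\pi)$, where $\gamma\in\{1,1-\delta,\dots,0\}$ and $\pi$ is a deterministic policy, in order of decreasing $\gamma$. There are $R_1=(1/\delta+1)A^S$ pairs. The note holds the current pair, an account and the counter, and all notes are light.

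After each block, the agent adds to the account the score
$$X=2\delta+\frac1W\sum_{t\in\text{block}}(r_t-\gamma),$$
rounded up to a multiple of $\delta$. If the account falls below $-B_1$, where $B_1=\lceil25\ln(1/\delta)/\delta\rceil$, the agent clears it and moves to the next pair. Let $n=\lceil R_1(B_1+7)/\delta\rceil$.

We have $|X|\le7$. By Lemma 6 with $V=h$, the scores of the pair $(\gamma^*,\pi^*)$ have conditional mean at least $\delta$. By (6), this pair is abandoned with probability at most $\delta$. If it is not abandoned, then $\gamma\ge g-\delta$ throughout the epoch, and the scores sum to at least $-R_1(B_1+7)\ge-\delta n$. Each block then has regret at most $9\delta W-WX$. The expected regret of an epoch is thus at most
$$10\delta nW+\delta\cdot6nW\le\epsilon nW .$$
The number of notes is $O(R_1n^2/\delta)$, so $\log_A|\mathcal N|=O(S+\log_A(1/\epsilon))$. Lemma 5 applies with $\kappa=O(1)$ and $W=O(\Psi)$, and Lemma 7 gives the recovery time.

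*Part (b).* The note holds a rotor with $\beta=\delta$ and the counter, and all notes are light. Let $n=\lceil\Lambda/(\delta W)\rceil$. By Lemma 8 and (5), the expected regret of an epoch is at most
$$24\delta nW+\delta nW+\Lambda+6\delta nW\le32\delta nW\le\epsilon nW .$$
The note has $O(S)$ registers, each with $\mathrm{poly}(S,A,H,1/\epsilon,W)$ possible values. Take $W$ to be $C\ell\Psi$ rounded up to an even integer. By (4), $\log_A|\mathcal N|=O(S(\ell+\log C))$. So we may take $\kappa=O(\ell+\log C)$, and Lemma 5 applies for a large absolute constant $C$.

*Part (c).* An epoch begins with a learning phase that uses heavy notes. The rest of the epoch uses light notes, which hold only a policy and the counter. Put
$$j=\left\lceil\frac{L^2}{\delta^2}\ln\frac{2S(R+1)}\delta\right\rceil,\qquad Q=jS(R+1),\qquad\beta=\frac\delta Q,\qquad n_0=\left\lceil\frac\Lambda W\right\rceil .$$

We first show how to *query* any pair $(y,a)$ within $n_0$ blocks. The learner plays $a$ in state $y$ and follows a fresh rotor elsewhere. The rotor is fed with all rewards replaced by 0, until the first free round in $y$. The outcome of that round is the answer to the query.

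The samples fed to the rotor are samples of an auxiliary MDP in which $y$ is absorbing with reward 1 and all other rewards are 0. This MDP satisfies (1) with $g=1$ and $h(s)=H-\theta(s)$, where $\theta(s)\le H$ is the least expected time to reach $y$ from $s$. Suppose that $n_0$ blocks pass without an answer and that the bound of Lemma 8 holds. Then
$$(1-4\delta)F\le Hn_0+\Lambda\le1.5\,Wn_0,$$
although $F\ge2Wn_0$. This is impossible, so a query fails with probability at most $\beta$.

The learning phase consists of $Q$ slots of $n_0$ blocks, one slot per query. It keeps a second table $(\gamma,V,\pi)$, initialized like a rotor. For each state $s$ in turn, it estimates $\mathbb E[\bar r+V(s')\mid s,\pi(s)]$ from $j$ queries. If the estimate is below $V(s)+\gamma-2\delta$, it rejects at $s$ by the rotor's rule and returns to the first state. Once all states pass in succession, it freezes $\pi$ and idles for the remaining slots.

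An answer is the outcome of a round at a stopping time, so it has the correct law given the past. In the analysis, replace each missing answer by an independent sample. Hoeffding's inequality and a union bound show that, with probability at least $1-2\delta$, no query fails and every estimate is accurate to within $\delta$.

Assume this event. As in Lemma 8, until a critical trial is rejected, the quantity estimated in a critical trial is at least $g+h(s)\ge\gamma^*+V^*(s)-\delta$. So no critical trial is rejected. There are then at most $R$ rejections and $S(R+1)$ estimates, and the phase finishes within its slots. At the end $\gamma\ge g-\delta$, and therefore
$$\mathbb E[r+V(s')\mid s,\pi(s)]\ge V(s)+\gamma-4\delta\ge V(s)+g-5\delta\qquad\text{for all }s.$$
The agent now discards $V$. It appears only in the analysis, where Lemma 6 shows that each remaining block has expected regret at most $30\delta W+\delta W$. With $n=Qn_0/\delta$, the expected regret of an epoch is at most
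$$6\delta nW+12\delta nW+31\delta nW\le\epsilon nW .$$
The three terms come from the learning phase, the failure event and the remaining blocks.

Take $W$ to be $C(\Psi+\ell S)$ rounded up to an even integer. Since $n=\mathrm{poly}(S,A,H,1/\epsilon)$, the light notes satisfy $\log_A|\mathcal N_0|=O(S+\log_A(H/\epsilon)+\log C)$. A heavy note has $O(S)$ registers of polynomial range, so $\log_A|\mathcal N|=O(S(\ell+\log C))$. Lemma 5 applies for a large absolute constant $C$.

Finally, if $\epsilon\log^2(SH)\le1$, then $\ell=O(\epsilon^{-1/2})$, and (4) gives $\ell S=O(\Psi)$. □

## 7 Conclusions and future work

Theorems 1 and 2(a) determine the shortest forgetting window up to absolute constants, for $S\ge4$, $A\ge2$, $H\ge1$ and $\epsilon\le10^{-3}$. It is $\Theta(\Psi)$ with or without a clock, and with or without randomization. It is also the same whether the learner must recover from every switch or only face one stationary opponent. For the diameter class with $H\ge4\log_AS+8$, the optimal window is compatible with polynomial recovery once also $\epsilon\log^2(SH)\le1$.

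The results have limitations. They concern how much of the past is retained, and we have not optimized the recovery time. Rehearsal needs a bound on $H$ and assumes that actions are executed and recorded without noise. The game in the lower bound gives the opponent $O(S+A)$ actions, so a particular small game may allow a shorter window.

We leave two questions open. The first is whether polynomial recovery is always possible with window $O(\Psi)$, that is, whether the factor $\ell$ in Theorem 2(b) can be removed. The second is whether count-based learners can attain the bound of Proposition 1.
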